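\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\Pr{{\mathbb P}}
\def\expect{{\mathbb E}}
\def\ind{{\bf 1}}
\def\hist{{\mathcal H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Stability of Saturated CSMA Networks with Hidden Terminals, Channel Errors and Variable Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carrier Sense Multiple Access (CSMA) underlies most distributed wireless protocols, and hidden terminals are a principal cause of its collisions. The standard Markov models of CSMA networks draw a new packet length for every transmission, which gives every link a positive throughput. We study what happens when a packet keeps its length until it is delivered. We allow any finite topology of saturated links with exponential-tailed packets, positive (arbitrarily small) channel error rates, and finitely many backoff stages, of which the last is the slowest. For each link we identify an exponent $\alpha$, given by an optimization over independent sets of the sensing graph. All links have positive throughput if every exponent exceeds one, and for exponential packets only then. In every such network, a link delivers $t^{\min(\alpha,1)+o(1)}$ packets by time $t$. The delay of each of its packets has a power law tail of index $\alpha$, as does the steady state delay when all exponents exceed one. The exponents reflect a cooperative effect: a long packet gets through when the repeated failures of other links keep its hidden terminals silent. As a result, switching links off can destabilize a network, and deciding stability is NP-complete. We also construct networks in which one unstable link drives the mean throughputs of others to zero like negative powers of $\log t$, $\log\log t$, and so on, to any depth.
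\end{abstract}

\section{Introduction}

CSMA \cite{KT75} improves on ALOHA by letting a transmitter defer to the transmissions that it can hear. In an ad hoc or sensor network, however, a transmitter cannot hear everything that interferes at its receiver. The interferers that it misses are called hidden terminals \cite{TK75}. They can destroy a packet at any moment of its transmission, so long packets are much more vulnerable than short ones. A destroyed packet is then sent again with the same length.

The classical analysis of CSMA networks \cite{BKMS87} removes this dependence by drawing all transmission times independently. The set of active links then has a product form distribution that collisions do not affect. This approach underlies much of the later work on hidden terminals, e.g., \cite{GSK08,VJL10}. Throughput formulas for arbitrary sensing and interference topologies, in terms of a given packet duration, appear in the recent paper \cite{SLZ26}. In the finite state Markov models, a link may be shut out for a long time \cite{KL10,ZBL14}, but its long run throughput is positive.

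Jelenkovi\'c and Tan \cite{JT09} discovered that retaining the lengths changes this picture for ALOHA. They considered $M$ users with backoff rate $\nu$, arrival rate $\lambda$ and packet tail $e^{-\mu x+o(x)}$. They proved that the delays obey power law bounds, that the throughput is positive if $\mu>(M-1)\nu$, and that it is zero if $\mu<(M-1)\nu$ and $\lambda\ge\nu$. Their work builds on the theory of a single job that restarts after failures \cite{FSL05,JT07,AFLRS08}. They named CSMA as an important next case, and expected link failures to aggravate the problem in ad hoc networks. To our knowledge, neither the stability condition nor the delay exponents have been found for CSMA networks with hidden terminals and retained random packet lengths.

We find both, for every finite topology. Our links are saturated, their packets have exponential tails, each link has a positive channel error rate, and the backoff has finitely many stages, the last being the slowest. Constant backoff and truncated binary exponential backoff are included. Let link $v$ have hidden terminals $H_v$, error rate $\gamma_v$, final backoff rate $\nu_v$ and packet tail rate $\mu_v$. Define
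\begin{equation}\label{eq:rho}
\rho_v=\gamma_v+\min_{I}\sum_{u\in H_v\setminus\partial I}\nu_u,
\qquad \alpha_v=\frac{\mu_v}{\rho_v}.
\end{equation}
Here $I$ ranges over the independent sets of the sensing graph that contain $v$ and avoid $H_v$, and $\partial I$ is the set of links with a neighbor in $I$.

Theorem~\ref{th:stability} shows that all links have positive throughput if $\min_v\alpha_v>1$, and that this is also necessary for exponential packets. Theorem~\ref{th:growth} shows that link $v$ delivers $t^{\min(\alpha_v,1)+o(1)}$ packets by time $t$, whether or not the network is stable. Theorems~\ref{th:start} and~\ref{th:steady} identify $\alpha_v$ as the power law index of the delay, for each fixed packet and, when $\min_v\alpha_v>1$, in steady state.

The minimum in (\ref{eq:rho}) says that a very long packet fares as if the rest of the network stayed in its most favorable configuration throughout the transmission. One might expect that holding such a configuration for a time $x$ has a probability exponentially small in $x$. In fact the probability is $e^{-o(x)}$, precisely because lengths are retained. A link that fails repeatedly with a moderately long packet transmits almost without pause, and so silences the hidden terminals next to it. We call such a link a \emph{shield}.

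The main difficulty is to reach the favorable configuration. Other links may hold packets of a large size $\ell$ and transmit them out of phase with each other. Forcing them all to be silent costs a factor exponentially small in $\ell$, which would lose the threshold. Also, collisions now influence the activity process, so the product form is not available. We first use the channel errors to suspend this influence at polynomial cost. We then prove that a network with fixed transmission times falls silent in polynomial time from any initial phases.

Instability can also spread. Theorem~\ref{th:cascade} gives networks in which a single link has $\alpha_v<1$, yet the mean throughputs of other links vanish like negative powers of $\log t$, $\log\log t$, and so on. Congestion is known to propagate through hidden terminals by increasing the retransmission load \cite{XSN16}. In our cascade all links are saturated from the start, and what propagates is the loss of shields.

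The paper is organized as follows. Section~\ref{s:model} describes the model and proves the basic bounds. Section~\ref{s:stability} treats stability, Section~\ref{s:distributions} the delay distributions, and Section~\ref{s:cascade} the cascade. Section~\ref{s:examples} gives examples and Section~\ref{s:conclusion} concludes. Two technical proofs are deferred to Section~\ref{s:proofs}.

\section{Power Laws in CSMA Networks with Variable Size Packets}\label{s:model}

\subsection{Model Description}

Consider a set $V=\{1,\dots,M\}$ of unit capacity links. The topology consists of an undirected \emph{sensing graph} $G$ on $V$ and, for each link $v$, a set $H_v$ of \emph{hidden terminals} that contains neither $v$ nor its neighbors. The sets $H_v$ need not be symmetric.

Every link always holds one packet. The successive packet sizes of link $v$ are independent copies of a positive random variable $L_v$ with
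\begin{equation}\label{eq:tail}
\lim_{x\to\infty}\frac{\log\Pr[L_v>x]}{x}=-\mu_v,\qquad 0<\mu_v<\infty .
\end{equation}

Each link is in one of the backoff stages $0,\dots,K$, where $K\ge0$. To link $v$ and stage $s$ we attach a Poisson clock of rate $\nu_{v,s}$, with
\begin{equation}\label{eq:backoff}
\nu_{v,s}\ge\nu_{v,K}=\nu_v>0 .
\end{equation}
When the clock of its current stage rings, link $v$ starts to transmit, provided that it and all its neighbors are silent. A packet of size $x$ is transmitted for exactly $x$ time units, whether or not it collides.

A transmission of $v$ \emph{collides} if it overlaps a transmission of a link in $H_v$. At its end it also undergoes an independent \emph{error test}, which it passes with probability
\begin{equation}\label{eq:error}
e^{-\gamma_v x},\qquad \gamma_v>0 .
\end{equation}
This is equivalent to Poisson channel errors of rate $\gamma_v$. A transmission that avoids collision and passes the test delivers its packet. The link then draws a new packet and returns to stage $0$. Otherwise the link keeps the packet and moves from stage $s$ to stage $\min(s+1,K)$.

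Clocks, sizes and tests use independent randomness. Conditions (\ref{eq:tail})--(\ref{eq:error}) are assumed throughout. The packet sizes, stages, residual transmission times and collision indicators form a right-continuous strong Markov process. At time $0$ all links are silent, are in stage $0$, and draw their first packets.

Let $D_m^{(v)}$ be the time of the $m$th delivery of link $v$, with $D_0^{(v)}=0$. The $m$th packet has size $L_m^{(v)}$, has delay $T_m^{(v)}=D_m^{(v)}-D_{m-1}^{(v)}$, and is transmitted $N_m^{(v)}$ times. We drop the superscript when $v$ is fixed. Let $\hist_m$ be the history up to $D_{m-1}$, excluding the size $L_m$. Statements conditional on $\hist_m$ are made on $\{D_{m-1}<\infty\}$, and we set $N_m=T_m=\infty$ for a packet that is never delivered. Theorem~\ref{th:growth} will show that every $D_m$ is finite almost surely (a.s.).

Let $S_v(t)$ count the deliveries of $v$ by time $t$. We call the network \emph{stable} if $S_v(t)/t$ converges a.s.\ to a positive constant for every $v$.

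Write $\Lambda=\sum_{v,s}\nu_{v,s}$, $\underline\nu=\min_v\nu_v$ and $\underline\gamma=\min_v\gamma_v$. Every transmission needs a clock ring, so $\expect S_v(t)\le\Lambda t$. Since $L_m$ is independent of $D_{m-1}$, we have, for $g\ge0$,
\begin{equation}\label{eq:wald}
\expect\sum_{m:\,D_{m-1}\le t}g(L_m)=\big(1+\expect S_v(t)\big)\,\expect g(L_v).
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the network and on fixed parameters such as $\epsilon$, $\eta$ and $p$.

\subsection{Power Law Bounds}

Call $I\subset V$ \emph{admissible} for $v$ if it is independent in $G$, contains $v$ and avoids $H_v$. These are the sets in (\ref{eq:rho}), and $\{v\}$ is always one of them. The lower bound on delays uses the idea of bounding the collision rate uniformly, as in \cite{JT09}.

\begin{proposition}\label{p:lower}
For all $v$, $m$ and integers $n\ge0$,
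\begin{equation}\label{eq:Nlower}
\Pr[N_m>n\mid\hist_m,L_m]\ge\big(1-e^{-\rho_vL_m}\big)^n .
\end{equation}
For every $\epsilon>0$ and all large $t$, uniformly in $m$,
\begin{equation}\label{eq:Tlower}
\Pr[N_m>t,\ T_m>t\mid\hist_m]\ge t^{-\alpha_v-\epsilon}.
\end{equation}
\end{proposition}

\begin{proof}
While a transmission of $v$ is free of collision, the set $I$ of active links is admissible for $v$. Each link of $H_v\setminus\partial I$ is then free to start. By (\ref{eq:backoff}), the collision intensity is at least $\rho_v-\gamma_v$ at every such time. Hence, given the past, a transmission of size $x$ avoids collision with probability at most $e^{-(\rho_v-\gamma_v)x}$, and succeeds with probability at most $e^{-\rho_vx}$. This gives (\ref{eq:Nlower}).

Take $x=(\log t)/\rho_v\ge1$. For large $t$ we have $\Pr[L_v>x]\ge t^{-\alpha_v-\epsilon/2}$. Given $L_m>x$, the event $N_m>t$ has probability at least $(1-1/t)^{\lceil t\rceil}\ge1/4$, and it implies $T_m\ge N_mL_m>t$.
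\end{proof}

The matching upper bound needs two lemmas. The first concerns a \emph{frozen network} on a set $U\subset V$. In it, the links of $U$ follow the same rules for starting and ending transmissions, but their packet sizes and stages never change. Put $d=3M+3$.

\begin{lemma}\label{l:frozen}
For all large $\ell$, the following holds for every frozen network with packet sizes at most $\ell$ and every initial state. With probability at least $3/4$, there is a time in $[0,\ell^d]$ at which all its links are silent.
\end{lemma}

Now fix a link $v$ and a set $I$ attaining the minimum in (\ref{eq:rho}). The links of $I\setminus\{v\}$ are the \emph{shields}, and those of $H_v\setminus\partial I$ are \emph{unshielded}. Fix also a \emph{region} $U$ for $v$, by which we mean a union of connected components of $G$ that contains $\{z\}\cup H_z$ for every $z\in I$. We take $U=V$ everywhere except in Section~\ref{s:cascade}.

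A state is \emph{$\ell$-bounded} if all packets held in $U$ have size at most $\ell$. Set
\begin{equation}\label{eq:a}
a=\frac{(d+1)\log\ell}{\underline\gamma}.
\end{equation}
Call a packet \emph{long} if its size exceeds $a$, and \emph{short} otherwise. An $\ell$-bounded state is \emph{ready} if all links of $U$ are silent, every shield holds a long packet, and every unshielded link is in stage $K$.

\begin{lemma}\label{l:ready}
There is $C$ such that, for all large $\ell$, the network moves from any $\ell$-bounded state to a ready state within time $\ell^C$ with probability at least $\ell^{-C}$.
\end{lemma}

Both lemmas are proved in Section~\ref{s:proofs}. They lead to the central estimate of the paper, in which the packets of the other links enter only through a polynomial factor.

\begin{proposition}\label{p:delivery}
For every $\eta>0$ there is $C$ such that the following holds for all large $\ell$. From any $\ell$-bounded state in which $v$ holds a packet of size $x$, this packet is delivered within time $\ell^C$ with probability at least
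\[
\ell^{-C}e^{-(\rho_v+\eta)x}.
\]
\end{proposition}

\begin{proof}
When a ready state is reached, either the packet has been delivered or $v$ still holds it. By Lemma~\ref{l:ready}, it is therefore enough to start from a ready state and prove delivery by time $x+1$ with probability at least $ce^{-(\rho_v+\eta)x}$.

For each shield, consider the schedule that it would follow if it were never blocked and always failed. This schedule depends only on the clocks of that shield. It alternates exponential pauses of mean at most $1/\underline\nu$ with transmissions longer than $a$. At most
\[
J=\lfloor(x+1)/a\rfloor+1
\]
of its pauses, and at most $J$ of its transmissions, begin in $[0,x+1]$. Let $\Gamma$ be the union of $[0,1]$ and the first $J$ pauses of all shields. Its length satisfies $\expect|\Gamma|\le1+MJ/\underline\nu$. Consider the following events.
\begin{enumerate}
\item The current clock of $v$ rings in $[0,1]$, and the next error test of $v$ is passed.
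\item The stage $K$ clocks of the unshielded links do not ring in $[0,x+1]$.
\item Every shield fails its next $J$ error tests.
\item No clock of a link in $\partial I$ rings in $\Gamma$.
\end{enumerate}
These events involve disjoint collections of clocks and tests, so they are independent. The first has probability at least $(1-e^{-\underline\nu})e^{-\gamma_vx}$. The second has probability $e^{-(\rho_v-\gamma_v)(x+1)}$. The third has probability at least $2^{-MJ}$, because $e^{-\underline\gamma a}\le1/2$. By Jensen's inequality, the fourth has probability at least $\expect e^{-\Lambda|\Gamma|}\ge e^{-\Lambda\expect|\Gamma|}$. The product is at least
\[
c\exp(-\rho_vx-Cx/a)\ge ce^{-(\rho_v+\eta)x}
\]
for large $\ell$, since $a\to\infty$.

Suppose that all four events occur. No link of $\partial I$ starts in $[0,1]$, so $v$ starts at a time $\sigma\le1$. Suppose that some link of $\partial I$ starts before $\sigma+x$, and consider the first time that this happens. Until then the shields have followed their schedules, since $I$ is independent. This time lies outside $\Gamma$, so every link of $I$ is active. But then all links of $\partial I$ are blocked, a contradiction. Hence $\partial I$ is silent until $\sigma+x$. The unshielded links are silent too. Thus the transmission of $v$ does not collide, and the packet is delivered.
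\end{proof}

Let $T_m(\ell)$ be the amount of time in $[D_{m-1},D_m)$ during which the state is $\ell$-bounded.

\begin{corollary}\label{c:moments}
If $0<p<\alpha_v$, then for all large $\ell$ and all $m$,
\begin{equation}\label{eq:moment}
\expect[T_m(\ell)^p\mid\hist_m]\le\ell^C .
\end{equation}
Let $W_v(t,x,\ell)$ be the amount of time in $[0,t]$ during which the state is $\ell$-bounded and $v$ holds a packet larger than $x$. If $\alpha_v>1$, then for all large $\ell$ and all $t,x\ge0$,
\begin{equation}\label{eq:occupation}
\expect W_v(t,x,\ell)\le\big(1+\expect S_v(t)\big)\,\ell^Ce^{-cx}.
\end{equation}
\end{corollary}

\begin{proof}
Begin a trial at the first time from $D_{m-1}$ onward at which the state is $\ell$-bounded, and let it last for the time $\ell^C$ of Proposition~\ref{p:delivery}. If the packet is not delivered, begin another trial at the next $\ell$-bounded time, and so on. The trials cover all the time counted by $T_m(\ell)$. Their number is stochastically at most a geometric variable with parameter $q=\ell^{-C}e^{-(\rho_v+\eta)L_m}$, whose $p$th moment is $O(q^{-p})$. After enlarging $C$,
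\[
\expect[T_m(\ell)^p\mid\hist_m,L_m]\le\ell^Ce^{p(\rho_v+\eta)L_m}.
\]
Choosing $\eta$ with $p(\rho_v+\eta)<\mu_v$ gives (\ref{eq:moment}). For (\ref{eq:occupation}), take $p=1$ and apply (\ref{eq:wald}) with $g(y)=e^{(\rho_v+\eta)y}\ind(y>x)$. By (\ref{eq:tail}), $\expect g(L_v)\le Ce^{-cx}$.
\end{proof}

\section{Stability}\label{s:stability}

We first determine the growth exponent of every link. No condition is placed on the exponents of the other links.

\begin{theorem}\label{th:growth}
Under (\ref{eq:tail})--(\ref{eq:error}), every link $v$ satisfies
\[
\lim_{t\to\infty}\frac{\log S_v(t)}{\log t}=\min(\alpha_v,1)\quad\text{a.s.}
\]
If $\alpha_v>1$, there is $C$ such that a.s.\ $S_v(t)\ge t/(\log t)^C$ for all large $t$.
\end{theorem}

\begin{proof}
We begin with the \emph{lower bound}. Fix $p\in(0,1]$ with $p<\alpha_v$, and let $\ell=(\log t)^2$. Let $B_t$ be the event that some packet drawn in the network by time $t$ is larger than $\ell$. By (\ref{eq:tail}) and (\ref{eq:wald}), for large $t$,
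\begin{equation}\label{eq:Bt}
\Pr[B_t]\le M(1+\Lambda t)e^{-c(\log t)^2}.
\end{equation}
If $B_t$ fails and $S_v(t)<n$, then $\sum_{m\le n}T_m(\ell)\ge t$. Since $p\le1$, this implies $\sum_{m\le n}T_m(\ell)^p\ge t^p$. By (\ref{eq:moment}),
\[
\Pr[S_v(t)<n]\le\Pr[B_t]+n\ell^Ct^{-p}.
\]
For $n=\lfloor t^p\ell^{-C-1}\rfloor$, the right side is summable along $t=2^k$. By the Borel--Cantelli lemma and monotonicity, a.s.\ $S_v(t)\ge t^p/(\log t)^C$ for all large $t$, with a larger $C$. Take $p=1$ if $\alpha_v>1$, and let $p\uparrow\alpha_v$ otherwise.

For the \emph{upper bound}, $S_v(t)\ge n$ requires $T_1,\dots,T_n\le t$. By (\ref{eq:Tlower}), this has probability at most $(1-t^{-\alpha_v-\epsilon})^n$. Take $n=\lceil t^{\alpha_v+2\epsilon}\rceil$, apply the Borel--Cantelli lemma along $t=2^k$, and let $\epsilon\downarrow0$. Finally, $S_v(t)$ is at most the number of clock rings by time $t$, which is $O(t)$ a.s.
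\end{proof}

The next theorem is our stability condition.

\begin{theorem}\label{th:stability}
Assume (\ref{eq:tail})--(\ref{eq:error}). If $\mu_v>\rho_v$ for all $v$, the network is stable. Conversely, if $\expect e^{\rho_vL_v}=\infty$, and in particular if $\mu_v<\rho_v$, then $S_v(t)/t\to0$ a.s. Thus a network with exponential packet sizes is stable if and only if $\mu_v>\rho_v$ for every link $v$.
\end{theorem}

\begin{remark}
The condition is local. The value $\rho_v$ involves only $v$, its hidden terminals and their neighbors. It does not depend on the packet distributions of the other links, on the backoff rates of the shields, or on any backoff stage but the last.
\end{remark}

\begin{proof}
Suppose that every $\alpha_v>1$, and let $Y(s)$ be the largest packet size held at time $s$. Apply (\ref{eq:occupation}) with $(2^ix,2^{i+1}x)$ in place of $(x,\ell)$, and sum over all links and all $i\ge0$. For $t\ge1$ and all large $x$, this gives
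\begin{equation}\label{eq:tight}
\expect\int_0^t\ind(Y(s)>x)\,ds\le Cte^{-cx}.
\end{equation}

Define a \emph{sweep} to be $M$ consecutive transmissions in the network, made by links $1,\dots,M$ in this order, each of them successful and overlapping no other transmission. At the end of a sweep, every link is silent, is in stage $0$, and holds a packet that has never been transmitted. The sizes of these packets have had no effect on the past, so the network starts afresh from its initial distribution. The ends of sweeps therefore form a renewal process, possibly defective. The records of transmissions between successive ends, which we call \emph{cycles}, are independent and identically distributed.

Choose $x_0$ so large that the right side of (\ref{eq:tight}) is at most $t/2$ for $x=x_0$, and $\Pr[L_v\le x_0]\ge1/2$ for all $v$. From any state with $Y\le x_0$, a sweep is completed within time $t_0=x_0+M(x_0+1)$ with probability at least some $p_0>0$. To see this, first require that no clock rings for a time $x_0$, and that any packets drawn meanwhile have size at most $x_0$. Then require, for each link in turn, that it starts within one time unit, that no clock of another link rings until it finishes, and that it passes its error test. Each step has conditional probability bounded away from zero.

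Let $Z(t)$ count the sweeps completed by time $t$. Then
\begin{align*}
t_0\,\expect Z(t+t_0)&\ge\int_0^t\Pr[Z(s+t_0)>Z(s)]\,ds\\
&\ge p_0t/2 .
\end{align*}
By the elementary renewal theorem, cycles are a.s.\ finite and have finite mean length. Each cycle contains a delivery by every link. The strong law now gives $S_v(t)/t\to\theta_v$ a.s., for a constant $\theta_v\in(0,\Lambda]$.

For the converse, fix $k$. By (\ref{eq:Nlower}) and the strong law for bounded martingale differences, a.s.
\[
\liminf_{m\to\infty}\frac1m\sum_{i\le m}\min(N_i,k)\ge\sum_{n=0}^{k-1}\expect\big(1-e^{-\rho_vL_v}\big)^n .
\]
As $k\to\infty$, the right side increases to $\expect e^{\rho_vL_v}=\infty$. On the other hand, $\sum_{i\le S_v(t)}N_i$ is at most the number of clock rings by time $t$. Hence $S_v(t)/t\to0$. For exponential packets, $\expect e^{\rho_vL_v}=\infty$ exactly when $\mu_v\le\rho_v$.
\end{proof}

\section{Distributions of $N_m$ and $T_m$}\label{s:distributions}

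\subsection{Starting Behavior}

The first result holds in stable and unstable networks alike.

\begin{theorem}\label{th:start}
Under (\ref{eq:tail})--(\ref{eq:error}), for every link $v$ and every fixed $m\ge1$,
\[
\lim_{n\to\infty}\frac{\log\Pr[N_m>n]}{\log n}
=\lim_{t\to\infty}\frac{\log\Pr[T_m>t]}{\log t}=-\alpha_v .
\]
\end{theorem}

\begin{proof}
The lower bounds follow from (\ref{eq:Tlower}). Fix $0<p<\alpha_v$ and let $\ell=(\log t)^2$. If $T_m>t$ and $B_t$ fails, then $T_i(\ell)\ge t/m$ for some $i\le m$. By (\ref{eq:moment}) and (\ref{eq:Bt}),
\[
\Pr[T_m>t]\le\Pr[B_t]+m^{1+p}\ell^Ct^{-p}\le t^{-p+o(1)}.
\]
Each transmission needs a clock ring, so a Poisson tail bound gives
\begin{equation}\label{eq:NT}
\Pr\big[N_m>n,\ T_m\le n/(2\Lambda)\mid\hist_m\big]\le e^{-cn}.
\end{equation}
Thus $\Pr[N_m>n]\le n^{-p+o(1)}$ as well. Let $p\uparrow\alpha_v$.
\end{proof}

\subsection{Steady State Behavior}

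Over time, long packets are overrepresented among those held by the links. When all exponents exceed one, this does not change the index.

\begin{theorem}\label{th:steady}
Assume (\ref{eq:tail})--(\ref{eq:error}) and $\min_u\alpha_u>1$. For every link $v$, the steady state tails
\begin{align*}
\overline F_T(t)&=\lim_{m\to\infty}\frac1m\sum_{i\le m}\ind(T_i>t),\\
\overline F_N(n)&=\lim_{m\to\infty}\frac1m\sum_{i\le m}\ind(N_i>n)
\end{align*}
exist a.s., are deterministic, and satisfy
\[
\lim_{n\to\infty}\frac{\log\overline F_N(n)}{\log n}
=\lim_{t\to\infty}\frac{\log\overline F_T(t)}{\log t}=-\alpha_v .
\]
\end{theorem}

\begin{proof}
We use the cycles from the proof of Theorem~\ref{th:stability}. A packet delivered in a cycle was drawn in that cycle or the preceding one. A packet held during a cycle is transmitted in that cycle or the following one. Hence the contribution of a cycle to either sum above, or to $\int\ind(Y(s)>\ell)\,ds$, is an integrable function of two consecutive cycles. By the ergodic theorem, the two limits exist and are deterministic, and so is the long run fraction of time with $Y>\ell$. By (\ref{eq:tight}) and bounded convergence, this fraction is at most $Ce^{-c\ell}$ for large $\ell$.

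The lower bounds follow from (\ref{eq:Tlower}) and the strong law for bounded martingale differences.

For the upper bound, fix $0<p<\alpha_v$ and let $\ell=(\log t)^2$. If $T_i>t$, then $T_i(\ell)>t/2$ or $T_i-T_i(\ell)>t/2$. By (\ref{eq:moment}) and the same strong law, the first event has upper frequency at most $\ell^C(2/t)^p$. The number of $i\le m$ for which the second occurs is at most
\[
\frac2t\int_0^{D_m}\ind(Y(s)>\ell)\,ds .
\]
Since $D_m/m\to1/\theta_v$, we obtain
\[
\overline F_T(t)\le\ell^C(2/t)^p+Ce^{-c\ell}=t^{-p+o(1)}.
\]
Finally, (\ref{eq:NT}) gives $\overline F_N(n)\le\overline F_T(n/(2\Lambda))+e^{-cn}$. Let $p\uparrow\alpha_v$.
\end{proof}

\section{Starvation Cascades in Unstable Networks}\label{s:cascade}

By Theorem~\ref{th:growth}, a link with $\alpha_v>1$ loses at most a power of $\log t$ to instability elsewhere. We now show that such a loss can occur, and that it can be passed on from link to link. Write $g_0=t$ and $g_j=\log g_{j-1}$ for the iterated logarithms of $t$.

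\begin{theorem}\label{th:cascade}
For every $k\ge2$ there is a network of $3k$ links with exponential packets, satisfying (\ref{eq:tail})--(\ref{eq:error}), with the following properties. One link has exponent $1/2$ and all others have exponent $2$. Among the latter are links $v_2,\dots,v_k$ such that, for all large $t$,
\begin{equation}\label{eq:cascade}
g_{j-1}^{-C}\le\frac{\expect S_{v_j}(t)}{t}\le C g_{j-1}^{-1/3},\qquad 2\le j\le k.
\end{equation}
\end{theorem}

\begin{remark}
Informally, the unstable link $v_1$ keeps retransmitting packets of size about $\log t$, and so it almost always blocks the shield of $v_2$. Link $v_2$ then gets stuck on packets of size about $\log\log t$ and blocks the shield of $v_3$, and so on.
\end{remark}

\begin{proof}
Let $G$ consist of $k$ disjoint paths $P_j=\{v_j,z_j,u_j\}$, with edges $v_jz_j$ and $z_ju_j$. Let $H_{v_{j+1}}=\{u_j\}$ for $1\le j<k$, and let all other hidden sets be empty. Take $K=0$, all clock rates equal to $1$, and exponential packets $L$ of mean $1$. Let $\gamma_{v_1}=2$, and let all other error rates be $1/2$. Since $z_j$ shields $v_{j+1}$ from $u_j$, every link has $\rho=\gamma$, and the exponents are as stated.

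Let $n_j=\expect S_{v_j}(t)$, and let $b_j$ be the expected number of transmissions that $v_j$ starts by time $t$. Note that $b_j\le t$. The links $z_j$ and $u_j$ never collide, so they transmit a packet of size $y$ on average $e^{y/2}$ times.

We prove the \emph{upper bound} by induction, starting from $j=1$. By (\ref{eq:wald}),
\begin{equation}\label{eq:long}
n_j\le e^x\big(1+n_j(x)\big),
\end{equation}
where $n_j(x)$ is the expected number of packets larger than $x$ that $v_j$ delivers by time $t$. Since $n_1(x)\le te^{-2x}$, the choice $x=\frac12\log t$ gives $n_1\le2\sqrt t\le Ctg_0^{-1/3}$.

Assume that $n_j\le Ctg_{j-1}^{-1/3}$. We first show that
\begin{equation}\label{eq:attempts}
b_j\le Ct/g_j .
\end{equation}
Put $x=g_j/48$. By time $t$, link $v_j$ starts at most $t/x+1$ transmissions longer than $x$. The expected number of its other transmissions is at most the expected time during which it holds a packet of size at most $x$. We split this time into two parts, ignoring $u_{j-1}$ when $j=1$.

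In the first part, $z_j$ or $u_{j-1}$ is transmitting a packet larger than $x$. By (\ref{eq:wald}), its expected length is at most
\[
2(1+t)\,\expect\big[Le^{L/2}\ind(L>x)\big]\le Cte^{-x/3}.
\]
From any time in the second part, $v_j$ delivers its packet within time $2x+1$ with probability at least $ce^{-7x}$. Indeed, it suffices that the clocks of $z_j$ and $u_{j-1}$ do not ring for a time $2x+1$, that the clock of $v_j$ first rings after a time in $(x,x+1]$, and that the resulting transmission passes its test if the packet is still undelivered. By repeated trials, each packet contributes expected time at most $Ce^{8x}$ to the second part. Altogether,
\[
b_j\le t/x+1+Cte^{-x/3}+C(1+n_j)e^{8x}.
\]
Since $e^{8x}=g_{j-1}^{1/6}$, this proves (\ref{eq:attempts}).

Next we bound $n_{j+1}(x)$ for any $x\ge1$. If a successful transmission of $v_{j+1}$ overlaps no transmission of $z_j$, then the clock of $u_j$ does not ring during it. Such transmissions contribute at most $te^{-3x/2}$.

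For the remaining ones, a transmission of $z_j$ of size $y$ overlaps at most $y+2$ transmissions of $v_{j+1}$ that are longer than $x$. Whenever $z_j$ is free to start, so is $v_j$, and hence $\expect S_{z_j}(t)\le b_j$. By (\ref{eq:wald}),
\[
n_{j+1}(x)\le te^{-3x/2}+(1+b_j)\,\expect\big[(L+2)e^{L/2}\big].
\]
Take $x=\frac23\log g_j$. Then (\ref{eq:long}) and (\ref{eq:attempts}) give $n_{j+1}\le Ctg_j^{-1/3}$, which completes the induction.

For the \emph{lower bound}, let $Y_j$ be the largest packet size held in $P_j$. We claim that the expected time in $[0,t]$ with $Y_j>g_j^2$ is $o(t)$. For $j=1$ this follows from (\ref{eq:Bt}). Suppose that it holds for $j$. The set $U=P_j\cup P_{j+1}$ is a region for each link of $P_{j+1}$: take $I=\{v_{j+1},z_j\}$ for $v_{j+1}$, and singletons for the other two. By (\ref{eq:occupation}), the expected time with $Y_j\le g_j^2$ and $x<Y_{j+1}\le2x$ is at most
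\[
3(1+t)(2x+g_j^2)^Ce^{-cx}.
\]
Sum over $x=2^ig_{j+1}^2$, $i\ge0$. For these values $g_j^2\le e^{2\sqrt x}$, so the sum is $o(t)$. This proves the claim for $j+1$.

Thus, for large $t$, all packets in $U$ have size at most $g_j^2$ for an expected time of at least $t/2$. Applying (\ref{eq:occupation}) to $v_{j+1}$ with $x=0$ gives $t/2\le(1+n_{j+1})g_j^{2C}$. The lower bound in (\ref{eq:cascade}) follows.
\end{proof}

\section{Examples}\label{s:examples}

All packet sizes in this section are exponential. Parameters written without subscripts are common to all links.

\begin{example}[No sensing, or no hidden terminals]
If $G$ has no edges, the model is ALOHA on an arbitrary interference graph, and $\rho_v=\gamma_v+\sum_{u\in H_v}\nu_u$. When all links interfere, the stability condition is $\mu>\gamma+(M-1)\nu$. As $\gamma\downarrow0$ this threshold tends to that of \cite{JT09}. If instead $H_v$ is empty, as with an ideal RTS/CTS handshake, then $\alpha_v=\mu_v/\gamma_v$. This is the index for an isolated link with failures \cite{JT07,AFLRS08}.
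\end{example}

\begin{example}[Rings and lines]
Place $M\ge2r+b+3$ links on a ring, where $1\le b<r$ are integers. Links at distance at most $b$ sense each other, and links at a distance in $(b,r]$ are hidden from each other. Every shield of $v$ is at distance at least $r+1$ from $v$. Hence hidden terminals at distance at most $r-b$ cannot be shielded. The two links at distance $r+1$ shield all the others, so
\[
\rho_v=\gamma+2\nu\max(r-2b,0).
\]
Each link has $2(r-b)$ hidden terminals. Nevertheless, they have no effect on the exponent once the sensing range is at least half the interference range.

Now let $b<r\le2b$ and $\gamma<\mu<\gamma+(r-b)\nu$, so that the ring is stable. Switch off $r$ consecutive links, leaving a line. The $(r+1)$st link from an end has $r-b$ hidden terminals on that side, and none of them can be shielded. Its throughput is therefore zero. Removing interferers has made the network unstable.
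\end{example}

\begin{example}[Complexity]
For rational parameters, deciding stability is NP-complete. By Theorem~\ref{th:stability}, one suitable admissible set per link is a certificate of stability. For hardness we reduce from satisfiability \cite{Cook71}. Given a formula in conjunctive normal form, create one link for each literal, one for each clause, and a further link $v$. In $G$, join complementary literals, and join each clause to its literals. Let $H_v$ be the set of clauses, and let all other hidden sets be empty. Take $K=0$, $\gamma=\nu=1$ and $\mu=3/2$.

The admissible sets for $v$ correspond to partial truth assignments. Thus $\rho_v-1$ is the least possible number of unsatisfied clauses. Every other link has $\rho=1$. The network is stable if and only if the formula is satisfiable.
\end{example}

\begin{example}[The role of errors]\label{ex:errors}
Condition (\ref{eq:error}) cannot simply be dropped. Take three links $v,u,z$, with $K=0$, the single sensing edge $uz$, $H_v=\{u\}$ and $H_u=H_z=\emptyset$. Then $\rho_v=\gamma_v$, and our theorems apply however small the positive rates $\gamma_u,\gamma_z$ are.

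If $\gamma_u=\gamma_z=0$, however, then $u$ and $z$ never retransmit. Their activity is an irreducible three-state Markov chain that does not depend on $v$. From any state of this chain, $u$ stays silent for a time $x$ with probability at most $Ce^{-\kappa x}$, for some $\kappa>0$. The converse argument in Theorem~\ref{th:stability} then gives $v$ zero throughput whenever $\mu_v<\gamma_v+\kappa$. For $\gamma_v<\mu_v<\gamma_v+\kappa$, arbitrarily rare errors on the other two links thus stabilize the network.
\end{example}

\section{Concluding Remarks and Further Extensions}\label{s:conclusion}

For finite saturated CSMA networks satisfying (\ref{eq:tail})--(\ref{eq:error}), the local quantity (\ref{eq:rho}) determines the stability threshold, the growth exponent of every link and the power law index of its delays. For design purposes, stability can be secured by lightening the packet tail, by lowering the final backoff rates of unshielded terminals, or by extending the sensing range until shields exist. The last two measures require $\mu_v>\gamma_v$.

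These results are asymptotic. The constant $C$ in Proposition~\ref{p:delivery} grows with $M$, and shielding is a rare event. The exponents may therefore become visible only at very long delays. Bounds uniform in the network size would be valuable, and would open the way to infinite networks.

Several other cases are not settled here. In an unstable network, we have not characterized which links with $\alpha_v>1$ keep a positive throughput. Theorem~\ref{th:cascade} shows that the answer can depend on distant links. Networks without channel errors need a different formula, by Example~\ref{ex:errors}. Condition (\ref{eq:backoff}) corresponds to the case $\lambda\ge\nu$ of \cite{JT09}, so we do not address the conjecture made there for small $\lambda$. Finally, we have not treated queues with external arrivals, or transmissions that stop at the moment of collision, as they do in the analysis of \cite{JT09}.

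\section{Proofs of Lemmas~\ref{l:frozen} and~\ref{l:ready}}\label{s:proofs}

\begin{proof}[Proof of Lemma~\ref{l:frozen}]
We bound a Dirichlet form along deterministic paths, in the spirit of the path method for finite Markov chains \cite{DS91}.

Let $y_u\le\ell$ be the packet size of link $u$, and let $\kappa_u$ be the rate of its clock. The state $R_t$ is the vector of residual transmission times, with $0$ for a silent link. Its support is an independent set. Define a measure $\pi$ that gives mass $1$ to the zero vector. On the states with a given nonempty independent support $A$, let
\[
\pi(dr)=\prod_{u\in A}\kappa_u\,dr_u,\qquad 0<r_u\le y_u .
\]
The frozen network is a loss network with deterministic holding times, and $\pi$ is invariant for it. This is the classical insensitivity property \cite{BLL84}, in the form that includes the residual times \cite[Theorem~2 and Example~2]{Z07}. The total mass of $\pi$ is at most
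\[
Q=(1+\Lambda\ell)^M .
\]

Put $n=\lceil\ell\rceil$ and $\beta=(128e^{\Lambda}n^2Q^3)^{-1}$. Let $\tau$ be the first integer time $k\ge0$ with $R_k=0$, and define
\[
f(r)=\expect_r e^{-\beta\tau}.
\]
We show that $f$ is close to $1$ on average, and then that the process soon reaches a distribution dominated by $\pi$.

Let $P$ be the transition kernel over one time unit. We have $f(0)=1$, and $f=e^{-\beta}Pf$ away from $0$. Hence $Pf-f\le\beta$ everywhere. Invariance gives $\int(f-Pf)\,d\pi=0$, and therefore
\begin{align*}
\int\expect_r\big(f(R_1)-f(r)\big)^2\pi(dr)&=2\int f\,(f-Pf)\,d\pi\\
&\le2\int(f-Pf)^+d\pi\\
&=2\int(Pf-f)^+d\pi\le2\beta Q .
\end{align*}
Let $\phi(r)_u=\max(r_u-1,0)$. With probability at least $e^{-\Lambda}$ no clock rings in a unit interval, and then $R_1=\phi(R_0)$. Thus, in the norm of $L^2(\pi)$,
\begin{equation}\label{eq:onestep}
\|f\circ\phi-f\|^2\le2\beta e^{\Lambda}Q .
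\end{equation}

For every $k\ge0$, the image of $\pi$ under $\phi^k$ is at most $Q\pi$. Indeed, the coordinates that remain positive are only translated. Each other coordinate $u$ was either zero or in $(0,y_u]$, so integrating it out contributes a factor of at most $1+\kappa_uy_u$. By (\ref{eq:onestep}),
\[
\|f\circ\phi^{k+1}-f\circ\phi^k\|\le Q\sqrt{2\beta e^{\Lambda}}.
\]
Since $\phi^n$ maps every state to $0$, we have $f\circ\phi^n=1$. Summing over $k<n$ and using the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:average}
\int(1-f)\,d\pi\le nQ^{3/2}\sqrt{2\beta e^{\Lambda}}=\frac18 .
\end{equation}

Now start from an arbitrary state. By time $n$, all transmissions in progress at time $0$ have ended. If $R_n=r$ has support $A\ne\emptyset$, then the clock of each $u\in A$ rang at time $n-y_u+r_u$. The clocks are independent Poisson processes. So, for any measurable set $F$ of states with support $A$, the expected number of tuples of rings that correspond in this way to a point of $F$ is $\pi(F)$. It follows that $\Pr[R_n\in F]\le\pi(F)$. The same inequality is trivial for $F=\{0\}$. By (\ref{eq:average}),
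\[
\expect[1-f(R_n)]\le1/8 .
\]
Also, $1-f(r)\ge(1-e^{-1})\Pr_r[\tau>1/\beta]$. Hence the network is silent at some time in $[0,n+1/\beta]$ with probability at least $3/4$. Finally, $n+1/\beta=O(\ell^{3M+2})$, which is less than $\ell^d$ for large $\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:ready}]
All links mentioned in this proof belong to $U$. Take $\ell$ so large that $a\ge1$ and $2a\le\ell$. We use two estimates.

First, by (\ref{eq:tail}) and (\ref{eq:a}), for large $\ell$ and every link $u$,
\begin{equation}\label{eq:draw}
\Pr[a<L_u\le2a]\ge e^{-2\mu_ua}\ge\ell^{-C}.
\end{equation}

Second, in an interval of length $\ell^d$, each link ends at most $2\ell^d$ transmissions of long packets. Each of these passes its error test with conditional probability at most $e^{-\underline\gamma a}=\ell^{-d-1}$. So, from any state,
\begin{equation}\label{eq:nolong}
\Pr[\text{a long packet is delivered by time }\ell^d]\le\frac{2M}{\ell}.
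\end{equation}

A \emph{change} is a delivery or an increase of a stage. Call it \emph{regular} if it is an increase of a stage, or the delivery of a short packet followed by a new packet with size in $(a,2a]$. With $s_u$ the stage of link $u$, define
\[
\Phi=\sum_{u\in U}\Big[(K+1)\ind(u\text{ holds a short packet})+K-s_u\Big].
\]
Then $0\le\Phi\le M(2K+1)$. A regular change lowers $\Phi$ by at least one and keeps the state $\ell$-bounded.

We claim that, from any $\ell$-bounded state, one of the following occurs within time $2\ell^d$ with probability at least $\ell^{-C}$:
\begin{enumerate}
\item a ready state is reached before any change;
\item the first change occurs, and all changes at that instant are regular.
\end{enumerate}
The second alternative can occur at most $M(2K+1)$ times in succession. The lemma therefore follows from at most $M(2K+1)+1$ applications of the claim and the strong Markov property.

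To prove the claim, recall that $U$ is a union of components of $G$. Until the first change, its activity therefore coincides with that of the frozen network driven by the same clocks. Let $\sigma$ be the first time at which a change occurs or all links of $U$ are silent. By Lemma~\ref{l:frozen} and (\ref{eq:nolong}), with probability at least $1/2$ we have $\sigma\le\ell^d$ and no long packet is delivered by time $\sigma$. This event does not depend on the sizes drawn at $\sigma$.

Suppose that the event occurs. If there is a change at $\sigma$, then by (\ref{eq:draw}) all packets drawn at that instant have sizes in $(a,2a]$ with probability at least $\ell^{-C}$. This gives the second alternative. If there is no change and the state is ready, the first alternative holds. Otherwise $U$ is silent at $\sigma$, and at least one of two cases applies.

\emph{Some shield $z$ holds a short packet.} Require that its current clock rings within one time unit, that no clock of another link rings for a time $a+1$, that $z$ passes its error test, and that its next packet has size in $(a,2a]$. Since $H_z\subset U$, the transmission does not collide. The first change is then regular and occurs by time $\sigma+a+1$. These requirements have probability at least
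\[
(1-e^{-\underline\nu})\,e^{-\Lambda(a+1)}\,e^{-\gamma_za}\,e^{-2\mu_za}\ge\ell^{-C}.
\]

\emph{Some unshielded link $u$ has $s_u<K$.} With probability at least $c_0=(1-e^{-\underline\nu})e^{-\Lambda}$, link $u$ is the first to start, and does so within one time unit. The end of this transmission is a change whatever its outcome. Hence the first change occurs by time $\sigma+\ell+1$. By (\ref{eq:nolong}), with probability at least $c_0-2M/\ell\ge c_0/2$, the first change occurs by that time and no long packet is delivered at that instant. By (\ref{eq:draw}), all changes at that instant are then regular with conditional probability at least $\ell^{-C}$.

This proves the claim and the lemma.
\end{proof}

\end{document}
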